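# A SHORT PROOF OF BEST-OF-BOTH-WORLDS GUARANTEES FOR DELAYED MULTI-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Adaptive Tsallis-KL FTRL, the algorithm of Anonymous (2027) for bandits with delayed feedback. Its regret is $O\big(\sum_{i\ne i^\star}\frac{\log T}{\Delta(i)}+d_{\max}\sqrt K\big)$ against stochastic losses and $O\big(\sqrt{KT}+\sqrt{D\log K}+d_{\max}\sqrt K\big)$ against adversarial losses. We give a short, self-contained proof of both bounds, with the algorithm and its constants unchanged. The proof follows one scalar, the Lagrange multiplier of the simplex constraint, which rises by at most $2K^{1/3}$ per observation. The effect of missing feedback then reduces to a deterministic count of pending pulls. The same proof allows delays that depend on the actions and losses. After one constant is retuned, it also lowers the additive term to $d_{\max}K^{1/3}\log K$.

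## 1 INTRODUCTION

When feedback arrives late, a bandit algorithm must keep acting while some of its earlier pulls are unresolved. It may also not know whether the losses are random or adversarial. A best-of-both-worlds guarantee says that one algorithm copes with the delay in either case.

We consider $K\ge2$ arms and $T$ rounds. In round $t$ the learner pulls an arm $I_t$ and pays $\ell_t(I_t)$, where $\ell_t\in[0,1]^K$. This number is revealed at the end of round $t+d_t$. As in Anonymous (2027), the delays have a known upper bound $d=d_{\max}\ge1$, and $D=\sum_t d_t$. The regret is

$$\mathcal R_T=\max_{j\in[K]}\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big)\Big].$$

In the adversarial setting the loss vectors are fixed in advance. In the stochastic setting they are i.i.d. with mean $\mu$, a unique best arm $i^\star$, and gaps $\Delta(i)=\mu(i)-\mu(i^\star)$.

Our contribution is a simpler proof of the main theorem of Anonymous (2027), which is the closest earlier work and contains the only other proof we know. Their algorithm is Follow-the-Regularized-Leader (FTRL) with the hybrid regularizer of Zimmert & Seldin (2020) and a new learning rate. Earlier FTRL guarantees (Masoudian et al., 2022; 2024) contain a product of the delay and the inverse gaps. Schlisselberg et al. (2025) avoid this product with a different kind of algorithm, but lose a factor $\sqrt{\log T}$ in the leading adversarial term.

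The difficulty is that a loss estimate is weighted by the distribution from which the arm was drawn, but acts on a later distribution. The existing proof bounds the ratio of consecutive distributions, treats the change of losses and the change of regularizer separately, and multiplies the resulting factors. We work with the Lagrange multiplier instead. Its increments add up, and strengthening the regularizer only lowers it. We therefore convert back to probabilities just once, at the end of a delay window.

We then use this stability a second time, to cancel the importance weights of the pending losses on every sample path. This removes the need to show that those losses are independent of the current iterate. Table 1 lists the steps that are replaced. We keep the broad plan of the original proof, as well as its use of Doob's inequality in the stochastic setting.

**Table 1:** Steps of the two proofs. Lemma numbers refer to Anonymous (2027).

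| Step | Anonymous (2027) | This work |
|---|---|---|
| Stability | Intermediate iterates, two ratio bounds, two product estimates (Lemmas 6, 8–12) | One telescoping scalar |
| The factor $K^{1/3}$ | Jensen's inequality and nested cases (Lemma 7) | $\lVert p\rVert_{3/2}\ge K^{-1/3}$ |
| FTRL terms | Hessian bounds, local norms, shifted losses (Lemmas 3, 13–15) | Be-the-leader and the tangent inequality already used for stability |
| Pending losses | Convexity of an inverse link function (Lemmas 17–19), then independence | The same tangent inequality, then counting |
| Adversarial drift | Telescoping squared learning rates over arrival times (Lemma 5) | One split of the horizon |

Section 2 recalls the algorithm and states the theorem. Section 3 derives the theorem from six short lemmas, all proved in Appendix A. Section 4 concludes.

**Further Related Work** Several tools below are borrowed. Applying concavity to the optimality conditions comes from Masoudian et al. (2022) and Anonymous (2027). Lemma 2(b) is a variant of Lemma 17 in the latter paper and of the drift bound of Van der Hoeven & Cesa-Bianchi (2022). Cesa-Bianchi et al. (2022) study the multiplier of Tsallis FTRL to prove a stability property.

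Comparing with an iterate that sees the current loss follows György & Joulani (2021). Singling out the most likely arm appears in Ito et al. (2024). The self-bounding step is that of Zimmert & Seldin (2021); see also Lee & Orabona (2025). Splitting the horizon where a learning rate crosses a threshold is a familiar device in adaptive optimization (e.g., Levy et al., 2018).

**Notation** The observed and pending rounds are $O_t=\{s:s+d_s<t\}$ and $P_t=[t-1]\setminus O_t$. We write

$$\widehat\ell_t(i)=\frac{\ell_t(i)\mathbf 1\{I_t=i\}}{p_t(i)},\qquad L_t^{\rm obs}=\sum_{s\in O_t}\widehat\ell_s,\qquad L_t^\star=\sum_{s<t}\widehat\ell_s,$$

where $p_t$ is the distribution from which $I_t$ is drawn. The operator $\mathbb E_t$ conditions on $(\ell_s,I_s,d_s)_{s<t}$. Thus $\mathbb E_t[\widehat\ell_t]=\mathbb E_t[\ell_t]$, which equals $\mu$ in the stochastic setting. Inequalities between vectors are coordinatewise.

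## 2 ALGORITHM

Let $p_0$ be the uniform distribution. For $L\in\mathbb R^K$, let $\pi_t(L)$ minimize $\langle p,L\rangle+R_t(p)$ over the simplex, where

$$R_t(p)=\lambda_t\,\mathrm{KL}(p,p_0)-2\gamma_t\sum_{i=1}^K\sqrt{p(i)}.$$

**Algorithm 1** (Adaptive Tsallis-KL FTRL; Anonymous, 2027). Set $\theta_1=100d(K-1)^{1/3}$ and $\theta_2=10^4d^2$. In round $t$:

1. Let $n_t$ be the largest $n\ge0$ with $[n]\subseteq O_t$. Compute $S_t=\sum_{s\le n_t}X_s$, where $X_s=\langle p_s-p_s^\star,\widehat\ell_s\rangle$ is the *drift* and $p_s^\star=\pi_s(L_s^\star)$.
2. Set
$$\lambda_t=\theta_1+\frac{\max_{r\le t}S_r}{\log K},\qquad \gamma_t=\sqrt{\theta_2+t}.\tag{1}$$
3. Draw $I_t$ from $p_t=\pi_t(L_t^{\rm obs})$.

Both $\lambda_t$ and $\gamma_t$ are nondecreasing, and $\lambda_1=\theta_1$. Define

$$B=\theta_1\log K+2\gamma_1\sqrt K=O\big(d\sqrt K\big),\qquad H=\sum_{i\ne i^\star}\frac{1+\log T}{\Delta(i)}.$$

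**Theorem 1 (Main Result).** *The regret of Algorithm 1 satisfies*

$$\mathcal R_T\le 400H+2B\qquad\text{in the stochastic setting},\tag{2}$$

$$\mathcal R_T\le 26\sqrt{KT}+6\sqrt{D\log K}+B\qquad\text{in the adversarial setting}.\tag{3}$$

This is Theorem 1 of Anonymous (2027) with explicit constants. Our proof also allows each $d_t\le d$ to depend on the past, on $I_t$, and on $\ell_t$. In that case $D$ is replaced by $\mathbb E[D]$.

## 3 ANALYSIS

We first bound the regret in terms of the largest cumulative drift,

$$M=\max_{0\le n\le T}\sum_{t\le n}X_t.$$

We then bound $\mathbb E[M]$ in each setting.

### 3.1 Shared Regret Bound and Stability

The regularizer is strictly convex and has infinite slope at the boundary of the simplex. Hence $x=\pi_t(L)$ is unique and positive, and there is a multiplier $\nu_t(L)\in\mathbb R$ with

$$g_t(x(i))=\nu_t(L)-L(i)\quad\text{for all }i,\qquad\text{where } g_t(z)=\lambda_t\log z-\frac{\gamma_t}{\sqrt z}.\tag{4}$$

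The function $g_t$ is concave and strictly increasing on $(0,\infty)$. Its reciprocal slope is

$$w_t(z)=\frac1{g_t'(z)}=\frac{z^{3/2}}{\lambda_t\sqrt z+\gamma_t/2}\le\min\Big\{\frac z{\lambda_t},\frac{2z^{3/2}}{\sqrt t}\Big\}.\tag{5}$$

The first lemma describes how the multiplier and the minimizer respond to additional losses. Both parts come from one tangent inequality for $g_s$.

**Lemma 2 (Sensitivity).** *Let $s\le t$ and $L,U\in\mathbb R^K$. Put $x=\pi_s(L)$ and $y=\pi_t(L+U)$.*

*(a) If $U\ge0$, then $\nu_t(L+U)-\nu_s(L)\le K^{1/3}\langle x,U\rangle$.*

*(b) If $s=t$, then $x(i)-y(i)\le w_t(x(i))\big(U(i)-\min_kU(k)\big)$ for all $i$.*

Part (a) has no term for the change of regularizer, so it can be summed directly over a delay window. This gives stability of $p_t$, of $p_t^\star$, and of the look-ahead iterate $p_t^+=\pi_t(L_{t+1}^\star)$.

**Lemma 3 (Stability).** *If $0\le t-s\le d$, then $p_t\le2p_s$. Moreover, $p_t^\star\le2p_t$ and $p_t^+\le2p_t$.*

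Combined with part (b), this shows that each pending pull of an arm accounts for at most $2/\lambda_t$ of excess probability on that arm.

**Lemma 4 (Pending Pulls).** *On every sample path, and for every vector $v\ge0$,*

$$\langle p_t-p_t^\star,v\rangle\le\frac2{\lambda_t}\sum_{s\in P_t}v(I_s).$$

We will take $v=\Delta$ in the stochastic setting and $v=\widehat\ell_t$ in the adversarial setting. Both arguments start from the following bound.

**Lemma 5 (Shared Regret Bound).** *For every arm $j$,*

$$\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big)\Big]\le2\,\mathbb E[M]+13\,\mathbb E\Big[\sum_{t=1}^T\sum_{i\ne j}\sqrt{\frac{p_t(i)}t}\Big]+B.$$

The proofs of Lemmas 2–5 are in Appendix A.1.

### 3.2 Stochastic Setting (Proof of equation (2))

Here $\mathcal R_T=\mathbb E\sum_t\Delta(I_t)=\mathbb E\sum_t\langle p_t,\Delta\rangle$. Lemma 4 charges the conditional mean of the drift to the gaps of earlier pulls, and Doob's inequality controls the fluctuations (Appendix A.2).

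**Lemma 6.** *For stochastic losses, $\mathbb E[M]\le\frac1{50}\mathcal R_T+\sqrt{8H\mathcal R_T}$.*

By Cauchy–Schwarz and $\sum_{t\le T}1/t\le1+\log T$,

$$\mathbb E\sum_t\sum_{i\ne i^\star}\sqrt{p_t(i)\Delta(i)}\cdot\frac1{\sqrt{t\Delta(i)}}\le\sqrt{H\mathcal R_T}.$$

Lemma 5 with $j=i^\star$, Lemma 6, and the AM–GM inequality now give

$$\mathcal R_T\le\tfrac1{25}\mathcal R_T+19\sqrt{H\mathcal R_T}+B\le\big(\tfrac1{25}+\tfrac{23}{50}\big)\mathcal R_T+200H+B.$$

The coefficient of $\mathcal R_T$ on the right is $\frac12$, which proves (2). ∎

### 3.3 Adversarial Setting (Proof of equation (3))

While $\lambda_t$ is small, the cumulative drift is small by (1). Once $\lambda_t$ is large, further drift is small by Lemma 4. Balancing the two gives the following bound (Appendix A.3).

**Lemma 7.** $\mathbb E[M]\le\sqrt{8\,\mathbb E[D]\log K}$.

Since $\sum_i\sqrt{p_t(i)}\le\sqrt K$, the double sum in Lemma 5 is at most $2\sqrt{KT}$. Inserting Lemma 7 and using $2\sqrt8<6$ proves (3). ∎

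## 4 CONCLUSION AND FUTURE WORK

The proof uses the size of $\theta_2$ in essentially one inequality, and that inequality has room to spare. Anonymous (2027) ask whether the term $d_{\max}\sqrt K$ is necessary. Appendix A.4 shows that it can be reduced to the additive term of Masoudian et al. (2022).

**Corollary 8.** *With $\theta_2=8d+144d^2/K$, Algorithm 1 has regret $O(H+dK^{1/3}\log K)$ in the stochastic setting and $O(\sqrt{KT}+\sqrt{D\log K}+dK^{1/3}\log K)$ in the adversarial setting.*

The remaining factor $K^{1/3}$ comes from Lemma 2(a). We do not know whether FTRL can avoid it, or whether it can attain these bounds without knowing $d_{\max}$.

## A DEFERRED PROOFS

### A.1 Shared regret bound and stability

**Proof of Lemma 2.** Put $\delta=\nu_t(L+U)-\nu_s(L)$ and $w=w_s$. We have $g_t\le g_s$ on $(0,1]$, and $g_s$ is concave. So (4) gives the tangent inequality

$$\delta-U(i)=g_t(y(i))-g_s(x(i))\le g_s(y(i))-g_s(x(i))\le\frac{y(i)-x(i)}{w(x(i))}.\tag{6}$$

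(a) Let $m=\lVert x\rVert_{3/2}$. Then $m\ge x(i)$ for all $i$, and $m\ge K^{-1/3}$ by Hölder's inequality. By (5), $w(z)/z$ increases and $w(z)/z^{3/2}$ decreases, so

$$\Big(\frac{x(i)}m\Big)^{3/2}\le\frac{w(x(i))}{w(m)}\le\frac{x(i)}m.$$

The terms on the left sum to one. Multiplying (6) by $w(x(i))$ and summing over $i$ therefore yields

$$\delta\le\frac{\sum_iw(x(i))U(i)}{\sum_iw(x(i))}\le\frac{\langle x,U\rangle}m\le K^{1/3}\langle x,U\rangle.$$

(b) Some arm $k$ has $y(k)\ge x(k)$. As $s=t$, the equality in (6) gives $\delta\ge U(k)$. Substituting this into (6) proves the claim. ∎

**Proof of Lemma 3.** Let $0\le t-s\le d$. We first show that no probability can double unless the multiplier rises substantially.

Every drift satisfies $X_r\le\langle p_r,\widehat\ell_r\rangle\le1$, and $r-1-d\le n_r\le r-1$. Hence $S_r\le S_s+2d$ for $s\le r\le t$, and so $\lambda_t-\lambda_s\le2d/\log K\le3d$. Since $\theta_2\ge8d$, we also have $\gamma_t^2\le\frac98\gamma_s^2$. Thus, for $z\in(0,1]$,

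$$\begin{aligned}g_t(2z)-g_s(z)&=\lambda_t\log2-(\lambda_t-\lambda_s)\log\frac1z+\frac{\gamma_s-\gamma_t/\sqrt2}{\sqrt z}\\&\ge\theta_1\log2-3d\log\frac1z+\frac{\gamma_s}{4\sqrt z}\;\ge\;4dK^{1/3}.\end{aligned}\tag{7}$$

The last step uses $\log(1/z)\le1/\sqrt z$, $\gamma_s\ge12d$, and $\theta_1\log2\ge55dK^{1/3}$. It follows that

$$L\ge L_s^{\rm obs}\ \text{ and }\ \nu_t(L)-\nu_s(L_s^{\rm obs})\le4dK^{1/3}\quad\Longrightarrow\quad\pi_t(L)\le2p_s.\tag{8}$$

Indeed, for $y=\pi_t(L)$, equations (4) and (7) give $g_t(y(i))\le g_s(p_s(i))+4dK^{1/3}\le g_t(2p_s(i))$.

We now prove $p_t\le2p_s$ by induction on $t$, the case $t=1$ being trivial. If the feedback of round $r$ arrives in round $u<t$, then $0\le u-r\le d$. The induction hypothesis gives $\langle p_u,\widehat\ell_r\rangle\le p_u(I_r)/p_r(I_r)\le2$. By Lemma 2(a),

$$\nu_{u+1}(L_{u+1}^{\rm obs})-\nu_u(L_u^{\rm obs})\le2K^{1/3}\,|O_{u+1}\setminus O_u|.$$

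Sum this over $u=s,\dots,t-1$. The set $O_t\setminus O_s\subseteq\{s-d,\dots,t-1\}$ has at most $2d$ elements, so (8) applies to $L=L_t^{\rm obs}$. This completes the induction.

Finally, let $L$ be $L_t^\star$ or $L_{t+1}^\star$. Then $L-L_t^{\rm obs}$ is a sum of at most $d+1\le2d$ estimates $\widehat\ell_r$ with $t-d\le r\le t$, each satisfying $\langle p_t,\widehat\ell_r\rangle\le2$. Lemma 2(a) and (8), both with $s=t$, give $\pi_t(L)\le2p_t$. ∎

**Proof of Lemma 4.** Apply Lemma 2(b) with $L=L_t^{\rm obs}$ and $U=\sum_{s\in P_t}\widehat\ell_s\ge0$. By (5) and Lemma 3,

$$p_t(i)-p_t^\star(i)\le\frac1{\lambda_t}\sum_{s\in P_t}p_t(i)\widehat\ell_s(i)\le\frac2{\lambda_t}\sum_{s\in P_t}\mathbf 1\{I_s=i\}.$$

Multiply by $v(i)$ and sum over $i$. ∎

**Proof of Lemma 5.** Let $e_j$ be the point mass on $j$. The left side of the lemma equals $\mathbb E\sum_t\langle p_t-e_j,\widehat\ell_t\rangle$, and

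$$\langle p_t-e_j,\widehat\ell_t\rangle=X_t+\langle p_t^\star-p_t^+,\widehat\ell_t\rangle+\langle p_t^+-e_j,\widehat\ell_t\rangle.$$

The first terms sum to at most $M$.

*Second term.* Apply Lemma 2(b) to $(L,U)=(L_t^\star,\widehat\ell_t)$ and to $(L_{t+1}^\star,-\widehat\ell_t)$. By (5) and Lemma 3,

$$|p_t^\star(i)-p_t^+(i)|\le b(i)\,\frac{p_t(i)}{p_t(I_t)},\qquad\text{where } b(i)=4\sqrt{2p_t(i)/t}.$$

Let $k$ be a most likely arm under $p_t$. If $I_t\ne k$, coordinate $I_t$ moves by at most $b(I_t)$. If $I_t=k$, it moves by no more than all other coordinates together, hence by at most $\sum_{i\ne k}b(i)$. Multiplying by $\widehat\ell_t(I_t)\le1/p_t(I_t)$ and averaging over $I_t$ gives

$$\mathbb E_t\langle p_t^\star-p_t^+,\widehat\ell_t\rangle\le2\sum_{i\ne k}b(i)\le2\sum_{i\ne j}b(i)=8\sqrt2\sum_{i\ne j}\sqrt{p_t(i)/t}.$$

*Third term.* Set $\lambda_0=\gamma_0=0$ and $h_t(p)=\langle p,\widehat\ell_t\rangle+R_t(p)-R_{t-1}(p)$. The point $p_n^+$ minimizes $h_1+\dots+h_n$. Induction on $n$ therefore gives the be-the-leader inequality $\sum_{t\le n}h_t(p_t^+)\le\min_p\sum_{t\le n}h_t(p)$. Compare with $p=e_j$, using $\mathrm{KL}(e_j,p_0)=\log K$ and $\mathrm{KL}\ge0$:

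$$\begin{aligned}\sum_{t=1}^T\langle p_t^+-e_j,\widehat\ell_t\rangle&\le\lambda_T\log K+\sum_{t=1}^T2(\gamma_t-\gamma_{t-1})\Big(\sum_i\sqrt{p_t^+(i)}-1\Big)\\&\le\lambda_T\log K+2\gamma_1\sqrt K+\sqrt2\sum_{t=2}^T\sum_{i\ne j}\sqrt{p_t(i)/t}.\end{aligned}$$

For $t\ge2$ we used $2(\gamma_t-\gamma_{t-1})\le1/\gamma_{t-1}\le1/\sqrt t$, together with $p_t^+(j)\le1$ and $p_t^+\le2p_t$.

By (1), $\lambda_T\log K\le\theta_1\log K+M$. Adding the three bounds and using $9\sqrt2<13$ proves the lemma. ∎

### A.2 Stochastic setting

**Proof of Lemma 6.** Consider the martingale $N_n=\sum_{t\le n}(X_t-\mathbb E_tX_t)$. The vector $\mu-\Delta$ has equal coordinates, so Lemma 4 gives

$$\mathbb E_tX_t=\langle p_t-p_t^\star,\Delta\rangle\le\frac2{\theta_1}\sum_{s\in P_t}\Delta(I_s).$$

Each round is pending at most $d$ times, and $2d/\theta_1\le1/50$. Hence

$$M\le\frac1{50}\sum_{s=1}^T\Delta(I_s)+\max_{n\le T}|N_n|.\tag{9}$$

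Lemma 3 implies $|p_t(i)-p_t^\star(i)|\le p_t(i)$, and the coordinates of $p_t-p_t^\star$ sum to zero. Therefore

$$\mathbb E_tX_t^2\le\sum_i\frac{(p_t(i)-p_t^\star(i))^2}{p_t(i)}\le\sum_i|p_t(i)-p_t^\star(i)|\le2\sum_{i\ne i^\star}p_t(i)\le2H\langle p_t,\Delta\rangle,$$

where the last step uses $H\Delta(i)\ge1$ for $i\ne i^\star$. Summing over $t$ gives $\mathbb E[N_T^2]\le2H\mathcal R_T$.

Doob's inequality (Williams, 1991, Section 14.11) states that every square-integrable martingale satisfies $\mathbb E[\max_{n\le T}N_n^2]\le4\,\mathbb E[N_T^2]$. Thus $\mathbb E\max_{n\le T}|N_n|\le\sqrt{8H\mathcal R_T}$. Taking expectations in (9) proves the lemma. ∎

### A.3 Adversarial setting

**Proof of Lemma 7.** Let $Z_t=\sum_{s\in P_t}\widehat\ell_t(I_s)\ge0$. Lemma 4 gives $X_t\le2Z_t/\lambda_t$. We also have $\mathbb E_tZ_t\le|P_t|$ and $\sum_{t\le T}|P_t|\le D$.

Fix $a>0$ and $n\le T$. Let $\tau\le n$ be the last round with $\lambda_\tau\le a$, or $\tau=0$ if there is none. If $\tau\ge1$, then $S_\tau$ omits at most $d+1$ of the first $\tau$ drifts, each of which is at most one. Since $d+1\le\theta_1\log K$, equation (1) gives

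$$\sum_{t\le\tau}X_t\le S_\tau+d+1\le\lambda_\tau\log K\le a\log K.$$

For $\tau<t\le n$ we have $X_t\le2Z_t/a$. As $n$ was arbitrary,

$$M\le a\log K+\frac2a\sum_{t=1}^TZ_t,\qquad\text{and so}\qquad\mathbb E[M]\le a\log K+\frac{2\,\mathbb E[D]}a.$$

Take the infimum over $a>0$. ∎

### A.4 A smaller additive term

**Proof of Corollary 8.** The only step that needed more than $\theta_2\ge8d$ is the last inequality in (7). With the new value, $\gamma_s/4\ge3d/\sqrt K$. Since $\log(1/z)\le\log K+1/\sqrt{Kz}$ and $\log K\le3K^{1/3}$,

$$\theta_1\log2-3d\log\frac1z+\frac{\gamma_s}{4\sqrt z}\ge55dK^{1/3}-3d\log K\ge4dK^{1/3}.$$

So (2) and (3) still hold, now with $B\le\theta_1\log K+24d+6\sqrt{dK}$.

It remains to absorb $\sqrt{dK}$. In the stochastic setting $H\ge K-1$, so $\sqrt{dK}\le d+2H$. In the adversarial setting, either $d\le T$ and $\sqrt{dK}\le\sqrt{KT}$, or $\mathcal R_T\le T<d$. ∎
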